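\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbf E}

\title{Solution independence without exhaustive search:\\ dominating sets in random hypergraphs with large hyperedges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask whether solution independence and self-reference force exhaustive search for a dominating $k$-set in a random $d$-uniform hypergraph when $d$ may grow. Let $2\le k\le\ln n$ and $n^{0.9}\le d=o(n/(k\ln n\ln\ln n))$, and fix the number of hyperedges so that the expected number of solutions tends to a positive constant. We prove that disjoint candidates, and hence randomly chosen ones, are asymptotically independent. With high probability, if there is at most one solution, a single degree-preserving exchange reverses the answer. Nevertheless, for a search that knows the vertex degrees and tests candidates one at a time, $n^{(1+o(1))\kappa k}$ tests are necessary and sufficient, where
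\[
\kappa=\frac{2}{1+\sqrt{1+2kd\ln^2n/n}}
\]
can have any limit in $[0,1]$. For $2\le k=o((\ln n)^{1/3})$ and suitable $d$ and $p$, the binomial model $G_d(n,p)$ gives solution-independent, self-referential instances that are solved with high probability in time $n^{1+o(1)}$.
\end{abstract}

\section{Introduction}

Exhaustive search applies to every finite problem, and a basic aim of complexity theory is to recognize the problems that admit nothing better. For dominating sets in the worst case, the picture is fairly clear. The problem is W[2]-complete \cite{DF}, and under the strong exponential time hypothesis it cannot be solved in time $O(n^{k-\varepsilon})$ for any fixed solution size $k\ge3$ \cite{PW}. The corresponding bound for constant-depth circuits holds unconditionally \cite{Chukhin}. These results do not address random instances.

A recent line of work proposes a structural reason for the hardness of random instances \cite{XZ,Li,Zhou,Fang}. Zhou, Wang, Wang and Xu \cite{ZWWX} develop it for dominating sets of size $\ln n$ in random $d$-uniform hypergraphs with $d$ fixed. They single out \emph{solution independence}: two randomly chosen candidates are solutions almost independently. From it they obtain \emph{self-referential instances}, whose answer is reversed by a small degree-preserving change. They argue that independence is what makes exhaustive search unavoidable. They also observe that it is difficult to convert the strength of correlations into the size of the search space.

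For algebraic problems, independence is known to be compatible with faster algorithms. Modular subset sum has pairwise independent candidates and can be solved by meeting in the middle \cite{HS}, but this uses an additive structure that domination lacks. The known speed-ups for random $k$-SAT \cite{Vyas,LY} and random orthogonal vectors \cite{AAZ} save a fraction of the exponent that vanishes as the density of constraints grows. It is therefore natural to test the proposal on the random hypergraphs for which it was made. Does the link between independence and exhaustive search persist when the hyperedges become large?

The Coin and Box Problem of \cite{ZWWX} suggests what can go wrong. There one searches a row of boxes for a coin showing heads, and independence means that opening one box says nothing about another. Suppose, however, that each box carries a visible label giving the bias of its coin. If almost all the probability of heads lies in a few boxes, then opening those almost always suffices, even though the coins are independent. In a hypergraph, the vertex degrees are such labels. Using them is an old idea, familiar from Ku\v{c}era's algorithm for large planted cliques \cite{Kucera}, although nothing is planted here.

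In this paper we determine how much these labels are worth, for $2\le k\le\ln n$ and $n^{0.9}\le d=o(n/(k\ln n\ln\ln n))$. They begin to reduce the exponent of the search when $d$ has order $n/(k\ln^2n)$, and beyond that point they remove almost all of it. When the number of hyperedges is fixed, solution independence and self-reference survive throughout. The saving comes from correlations between overlapping candidates, which a random pair almost never exhibits. For $k\to\infty$, the correlation of two candidates sharing one vertex determines the exponent. Our lower bound concerns searches that see the degrees and test candidates one at a time. We claim no lower bound for general algorithms and no speed-up for fixed $d$.

\section{Dominating sets with large hyperedges}

\subsection{The candidates: Independence and self-reference}

Let $V$ be a set of $n$ vertices. In $G_d(n,p)$, each $d$-subset of $V$ is a hyperedge independently with probability $p$. In $G_d(n,M)$, the hyperedges form a uniformly random family of $M$ such subsets.

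A \emph{candidate} is a $k$-subset $S$ of $V$. It \emph{misses} $v$ if $v\notin S$ and no hyperedge containing $v$ meets $S$. It is a \emph{solution} (a dominating set) if it misses no vertex, and \emph{quasi-dominating} if it misses exactly one. Let $X$ be the number of solutions. For candidates with $|S\cap S'|=i$, put
\[
R_i=\frac{\Pr(S\text{ and }S'\text{ are solutions})}{\Pr(S\text{ is a solution})^2}.
\]
Two random candidates are disjoint with probability $1-O(k^2/n)$. Accordingly, by \emph{solution independence} we mean $R_0\to1$.

Given hyperedges $e,f$ and vertices $v\in e\setminus f$ and $w\in f\setminus e$, an \emph{exchange} replaces $e,f$ by $e-v+w$ and $f-w+v$. The symmetry mapping of \cite{ZWWX} has this form. An exchange preserves all degrees and all incidences of vertices other than $v$ and $w$.

A \emph{degree-guided search} is a possibly randomized procedure that is told the degree of every vertex. It may then adaptively \emph{inspect} candidates, learning in each case only whether the candidate is a solution.

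\subsection{The degrees: Compression of the search space}

Throughout, $k=k(n)$ and $d=d(n)$ satisfy
\begin{equation}\label{eq:range}
2\le k\le\ln n,\qquad n^{0.9}\le d=o\Big(\frac{n}{k\ln n\ln\ln n}\Big).
\end{equation}
Define
\[
\beta=\sqrt{\frac{2kd}{n}}\,\ln n,\qquad \kappa=\frac2{1+\sqrt{1+\beta^2}}.
\]
Thus $\kappa$ is the positive root of $\kappa+\beta^2\kappa^2/4=1$.

The following heuristic explains this formula and is not used in the proofs. About $n^{(1-s^2)k}$ candidates consist of vertices whose degrees are $s\sqrt{2\ln n}$ standard deviations above the mean. For such a candidate, the expected number of missed vertices is multiplied by $e^{-\beta s}$. If we maximize the expected number of solutions over $s$ and require the maximum to have constant order, we get $2s=\beta(1-s^2)$. This gives $1-s^2=\kappa$.

\subsection{Main results}

For $\varepsilon>0$, let $V_\varepsilon$ consist of the $\min\{n,\lfloor n^{(1+\varepsilon)\kappa}\rfloor\}$ vertices of largest degree, with ties broken in a fixed order.

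\begin{theorem}\label{th:main}
Assume \eqref{eq:range} and fix $\delta,\varepsilon>0$. There is $M=M(n)$ such that $\E X\to\delta$ in $G_d(n,M)$. For every such choice the following hold.
\begin{enumerate}
\item[(a)] For fixed $\ell$ and pairwise disjoint candidates $S_1,\dots,S_\ell$,
\[
\Pr(S_1,\dots,S_\ell\text{ are solutions})=(1+o(1))\Pr(S_1\text{ is a solution})^\ell .
\]
In particular $R_0\to1$. If $k\to\infty$, then $R_1=n^{2(1-\kappa)+o(1)}$.
\item[(b)] $\Pr(X=0)\ge1-\delta-o(1)$ and $\Pr(X=1)\ge\delta-\delta^2-o(1)$.
\item[(c)] With high probability every solution lies in $V_\varepsilon$. Hence a degree-guided search finds all solutions with at most $n^{(1+\varepsilon)\kappa k}$ inspections.
\item[(d)] Every degree-guided search with at most $n^{(1-\varepsilon)\kappa k}$ inspections outputs a solution with probability $o(1)$.
\item[(e)] Let $W\subset V$ be fixed in advance, with $|W|\le n/2$. With high probability the following holds. If $X=1$, some exchange of two vertices outside $W$ produces a hypergraph with no solution. If $X=0$, some such exchange produces a hypergraph with a solution inside $V_\varepsilon$.
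\end{enumerate}
\end{theorem}

Part (e) gives irreducibility in the sense of \cite{ZWWX}, since even the complete incidences of $W$ do not determine the answer. Yet searching $V_\varepsilon$ gives the correct answer both before and after the exchange. For $k\to\infty$, parts (a), (c) and (d) express the number of inspections through a correlation: it is
\[
\big(n/\sqrt{R_1}\big)^k\,n^{o(k)}.
\]

In $G_d(n,p)$ the number of hyperedges fluctuates, and this correlates even disjoint candidates. Edge fluctuations also affect the domination number of sparse random graphs \cite{GLS}.

\begin{theorem}\label{th:binomial}
Assume \eqref{eq:range}, and suppose that
\[
\sigma^2:=\frac{4k}{\ln n}\Big(\frac1\kappa-1\Big)^2
\]
is bounded. Choose $p$ so that $\E X\to\delta\in(0,1)$ in $G_d(n,p)$. Then $\ln R_0=\sigma^2+o(1)$. Moreover, $\Pr(X=0)$ and $\Pr(X=1)$ are bounded away from zero, and parts (c)--(e) of Theorem~\ref{th:main} hold in $G_d(n,p)$.
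\end{theorem}

\begin{corollary}\label{cor}
In each of the following cases the parameters can be chosen so that $R_0\to1$, both $\Pr(X=0)$ and $\Pr(X=1)$ are bounded away from zero, and (e) holds, while all solutions are found with high probability in the stated time:
\begin{enumerate}
\item[(i)] $G_d(n,p)$ with $2\le k=o((\ln n)^{1/3})$, in time $n^{1+o(1)}$;
\item[(ii)] $G_d(n,p)$ with $2\le k=o(\ln n)$, in time $n^{1+o(k)}$;
\item[(iii)] $G_d(n,M)$ with $k=\lfloor\ln n\rfloor$, in time $n^{O(\sqrt{\ln n}\,\ln\ln n)}$.
\end{enumerate}
\end{corollary}

The choice made in \cite{ZWWX}, namely $G_d(n,p)$ with $k=\lfloor\ln n\rfloor$, is a borderline case. For $n^{0.9}\le d=O(n/\ln^3n)$, Theorem~\ref{th:binomial} then gives $\kappa=2/(2+\sqrt{\ln R_0})+o(1)$. In that range, solution independence holds exactly when $\kappa\to1$, that is, when $d=o(n/\ln^3n)$.

\section{Proof of the main results}

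We first compare the hypergraph with a model in which all incidences are independent, and describe a typical solution there. We then count solutions and quasi-dominating sets, determine the search space, and construct the exchanges. The calculations for overlapping candidates are in the Appendix.

Write $f\sim g$ for $f=(1+o(1))g$, and set
\[
L=\ln n,\qquad\theta=d/n,\qquad\lambda=\kappa kL,\qquad M_0=\frac{L}{k\theta^2}.
\]
We have $\beta^2=2k\theta L^2=o(L/\ln L)$ and $1/(1+\beta)\le\kappa\le2/\beta$. Therefore
\begin{equation}\label{eq:scales}
\frac{\kappa^2L}{\ln L}\to\infty,\quad \beta=o(\kappa L),\quad k\theta L\to0,\quad L^2\ll\frac{L}{k\theta}\le n^{0.11},\quad M_0\le n^{0.21}.
\end{equation}
A quantity is \emph{negligible} if it is $O(n^{-Ck})$ for every constant $C$. Examples are $e^{-cL^3}$ and $e^{-cL/(k\theta)}$ for any constant $c>0$.

\subsection{Independence of disjoint candidates}

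Give each pair $(v,j)\in V\times[M]$ an independent uniform label in $[0,1]$. Let $B(\vartheta)$ be the set system whose $j$th hyperedge consists of the vertices with $j$th label at most $\vartheta$. This is the random intersection model of \cite{KSS}. Put $\theta^\pm=\theta(1\pm n^{-1/3})$, $B=B(\theta)$ and $B^\pm=B(\theta^\pm)$.

Taking instead the $d$ vertices with smallest $j$th labels gives $M$ independent uniform $d$-sets, which we call $H$. For $M\le2M_0$ these sets are distinct except with negligible probability, so we may use $H$ for $G_d(n,M)$. By the Chernoff bound, except with probability $\exp(-n^{1/5})$,
\begin{equation}\label{eq:nested}
B^-\subseteq H\subseteq B^+\quad\text{hyperedge by hyperedge}.
\end{equation}

Consider $B(\vartheta)$ with $\vartheta\in\{\theta^-,\theta,\theta^+\}$. The \emph{row} of a vertex is the set of indices of the hyperedges containing it. Rows are independent, and the mean degree is $r=M\vartheta$. Let $t_I$ be the number of hyperedges meeting $I\subseteq V$. It is binomial with parameters $M$ and $\omega_{|I|}$, where $\omega_i=1-(1-\vartheta)^i$. Define
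\[
\Lambda(t)=n(1-\vartheta)^t,\qquad\Lambda_I=\Lambda(t_I),\qquad F=F(M)=\E e^{-\Lambda_S},
\]
where $S$ is a candidate. Given the rows of $S$, each other vertex is missed independently with probability $\Lambda_S/n$.

\begin{lemma}\label{lem:disjoint}
The following hold uniformly for $|M/M_0-1|\le1/50$, up to negligible additive errors. The values of $F$ for the three choices of $\vartheta$ agree up to a factor $1+o(1)$. For fixed $\ell$, in each of $B^-,B,B^+,H$, any $\ell$ pairwise disjoint candidates are all solutions with probability $(1+o(1))F^\ell$.
\end{lemma}

\begin{proof}
The event $t_S>2L/\theta$ has negligible probability. For $t\le2L/\theta$, changing $\vartheta$ multiplies $\Pr(t_S=t)$ by $\exp(O(n^{-1/3}L/\theta))\sim1$, and multiplies $\Lambda(t)$ by $1+O(n^{-1/3}L)$. Terms with $\Lambda(t)>L^3$ contribute negligibly to $F$. This proves the first assertion.

In $B(\vartheta)$, a candidate is a solution with probability $\E(1-\Lambda_S/n)^{n-k}$. The same truncation shows that this is $(1+o(1))F$ up to a negligible error. Being a solution is an increasing event, and increasing events in a product space are positively correlated by Harris' inequality. This gives the lower bound for $\ell$ candidates.

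If $|S\cap S'|\le1$, then $\E t_{S\cup S'}\ge(1.47-o(1))L/\theta$. Hence, except with negligible probability,
\begin{equation}\label{eq:union}
\Lambda_{S\cup S'}\le n^{-1/3}.
\end{equation}
Given the rows of $S_1,\dots,S_\ell$, each remaining vertex is missed by at least one of them with probability at least $(\sum_i\Lambda_{S_i}-\sum_{i<j}\Lambda_{S_i\cup S_j})/n$. Under \eqref{eq:union}, they are therefore all solutions with conditional probability at most $(1+o(1))\prod_ie^{-\Lambda_{S_i}}$ plus a negligible error. The factors are independent, which gives the upper bound. The statement for $H$ follows from \eqref{eq:nested}.
\end{proof}

Call $M$ \emph{critical} if $|\ln(\binom nkF)|\le\sqrt L$. Both $F$ and $\E X$ increase with $M$. For fixed small $c>0$, the Chernoff bound shows that $F$ is negligible at $M=\lfloor(1-c)M_0\rfloor$ and tends to $1$ at $M=\lceil(1+c)M_0\rceil$. Thus every critical $M$ satisfies
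\[
M\sim M_0,\qquad r\sim L/(k\theta).
\]
Also, by Lemma~\ref{lem:disjoint}, $\E X\to\delta$ is equivalent to $\binom nkF\to\delta$. This proves the independence statement in (a).

One extra hyperedge multiplies $\Lambda_S$ by at least $1-\vartheta$. By Jensen's inequality,
\begin{equation}\label{eq:jensen}
F(M)\le F(M+1)\le F(M)^{1-\vartheta}.
\end{equation}
Since $k\theta L\to0$, the least $M$ with $\binom nkF\ge\delta$ satisfies $\binom nkF\to\delta$. So the required $M$ exists.

\subsection{The structure of a typical solution}

Work in $B(\vartheta)$ with $M$ critical. For $h\ge0$, let $\Pr_h$ be the law of the rows of $S$ reweighted by $e^{ht_S}$. Under this law the hyperedges remain independent, and each meets a given $I\subseteq S$ with probability
\begin{equation}\label{eq:column}
\frac{\omega_{|I|}e^h}{1+\omega_k(e^h-1)}.
\end{equation}
Put $a=-\ln(1-\vartheta)$. From now on, $h$ is the solution of $h=a\Lambda(\E_ht_S)$. It is unique because the right side decreases in $h$. Set
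\[
t_*=\E_ht_S,\qquad\lambda_*=\Lambda(t_*),\qquad y=\Lambda_S/\lambda_*,\qquad \Psi=e^{-\lambda_*(y-1-\ln y)}\le1 .
\]
Since $h=a\lambda_*$, we have $e^{-\Lambda_S}=e^{-\lambda_*+h(t_S-t_*)}\Psi$. Let
\[
Z=\E_h\Psi,\qquad J=ht_*-\ln\E e^{ht_S}=\int_0^hu\operatorname{Var}_u(t_S)\,du .
\]
Then, for every function $g$ of the rows of $S$,
\begin{equation}\label{eq:tilt}
F=e^{-\lambda_*-J}Z,\qquad \E\big[g\,e^{-\Lambda_S}\big]=\frac FZ\,\E_h[g\Psi].
\end{equation}

\begin{lemma}\label{lem:saddle}
For critical $M$, we have $1/Z=O(1+\beta)$, $\lambda_*\sim\lambda$, $h=o(\kappa)$, and
\begin{equation}\label{eq:rate}
rh^2/2=(1-\kappa)L+o(\kappa L).
\end{equation}
\end{lemma}

\begin{proof}
By \eqref{eq:tilt}, $\lambda_*\le-\ln F\le2kL$, so $h=O(k\theta L)=o(1)$. Hence $t_S$ has standard deviation at most $\sqrt{2L/\theta}$ under $\Pr_h$. Put $\tau=1/(a\sqrt{2kL})$, which tends to infinity. If $|t_S-t_*|\le\tau$, then $y-1-\ln y\le(\ln y)^2\le1/(2kL)$, so $\Psi\ge e^{-1}$.

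A binomial law is unimodal, with a mode within distance $1$ of its mean. Together with Chebyshev's inequality, this gives
\[
\Pr\nolimits_h(|t_S-t_*|\le\tau)=\Omega\big(\min\{1,\tau\sqrt{\theta/L}\}\big)=\Omega\big(1/(1+\beta)\big).
\]
The bound on $Z$ follows. Criticality, \eqref{eq:tilt} and \eqref{eq:scales} now yield
\begin{equation}\label{eq:balance}
\lambda_*+J=kL+O(k\ln L+\sqrt L)=kL+o(\lambda).
\end{equation}
For $0\le u\le h$ we have $\operatorname{Var}_u(t_S)=kr(1+O(h+k\theta))$, so
\begin{equation}\label{eq:J}
J=\tfrac12krh^2\,(1+O(h+k\theta)).
\end{equation}
In particular $J\sim\theta L\lambda_*^2/2$. With $x=\lambda_*/(kL)$, equation \eqref{eq:balance} gives $x+\beta^2x^2/4\sim1$. Multiplying $x$ by $c\ge1$ multiplies the left side by at least $c$, so $x\sim\kappa$. Thus $\lambda_*\sim\lambda$ and $h\sim\kappa k\theta L=o(\kappa)$. Also $k\theta=o(\kappa)$, so the error in \eqref{eq:J} is $o(\lambda)$. Substituting into \eqref{eq:balance} proves \eqref{eq:rate}.
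\end{proof}

Fix $\varepsilon_0=\min\{\varepsilon/3,1/100\}$ and put $\Delta=\varepsilon_0\kappa\sqrt{rL}$.

\begin{definition}
A candidate $S$ is \textbf{regular} in $B(\vartheta)$ if $|\Lambda_S/\lambda_*-1|\le L^{-1/8}$ and
\begin{equation}\label{eq:regular}
|t_I-M\omega_i-irh|\le i\Delta\qquad\text{for all }I\subseteq S\text{ with }|I|=i\ge1.
\end{equation}
\end{definition}

\begin{lemma}\label{lem:regular}
For critical $M$ and constants $j,c\ge0$,
\[
\E\big[\Lambda_S^{\,j}e^{-(1-c\theta)\Lambda_S}\big]\sim\lambda^jF .
\]
The event that $S$ is not regular contributes $o(F)$ to this expectation.
\end{lemma}

\begin{proof}
Apply \eqref{eq:tilt} with $g=\Lambda_S^je^{c\theta\Lambda_S}$. If $|y-1|>L^{-1/8}$, then $y-1-\ln y\ge L^{-1/4}\max\{1,y\}/16$. Since $\sqrt L\le\lambda_*\le2L^2$ and $\theta\lambda_*\to0$, it follows that $g\Psi\le\exp(-L^{1/5})$. If $|y-1|\le L^{-1/8}$, then $g\sim\lambda^j$.

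By \eqref{eq:column}, $\E_ht_I=M\omega_i+irh(1+O(h+k\theta))$. The error is $o(i\Delta)$, because $rh=O(\sqrt{rL})$ by \eqref{eq:rate}. The Chernoff bound shows that \eqref{eq:regular} fails with $\Pr_h$-probability at most
\[
2\sum_{i\ge1}k^i\exp(-i\varepsilon_0^2\kappa^2L/24).
\]
By \eqref{eq:scales}, this is smaller than every fixed power of $1/L$. As $1/Z=O(\sqrt L)$, irregular sets contribute $o(F)$. The case $j=c=0$ shows that regular sets contribute $(1-o(1))F$ to $F$, and the asymptotic formula follows.
\end{proof}

Until Section~\ref{sec:binomial}, assume $\binom nkF\to\delta$. Under \eqref{eq:nested}, the solutions of $B^-$, $H$ and $B^+$ form nested families whose expected sizes all tend to $\delta$. Together with Lemma~\ref{lem:regular}, this shows that with high probability
\begin{equation}\label{eq:same}
\text{$B^-$, $H$, $B^+$ have the same solutions, all regular in both $B^-$ and $B^+$.}
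\end{equation}

\subsection{Unique solutions and quasi-dominating sets}

\begin{lemma}\label{lem:overlap}
In $B(\vartheta)$, the expected number of pairs of distinct intersecting regular candidates, each missing at most one vertex, is $o(1)$.
\end{lemma}

The proof is in the Appendix. Let $X'$ count the regular solutions of $B^-$. Then $\E X'\to\delta$, and Lemmas~\ref{lem:disjoint} and~\ref{lem:overlap} give $\E X'(X'-1)\le\delta^2+o(1)$. Since $\mathbf 1_{\{X'=1\}}\ge X'-X'(X'-1)$, part (b) follows from \eqref{eq:same} and Markov's inequality.

\begin{lemma}\label{lem:quasi}
For fixed $W$ with $|W|\le n/2$, with high probability $B^-$ has a regular quasi-dominating set whose missed vertex lies outside $W$.
\end{lemma}

\begin{proof}
Let $Y$ count these sets, and put $\alpha=1-|W|/n$. Given regular rows of $S$, it is counted with probability $(1+o(1))\alpha\lambda e^{-\Lambda_S}$. Hence $\E Y\sim\alpha\lambda\delta\to\infty$.

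Let $S,S'$ be disjoint, and condition on regular rows satisfying \eqref{eq:union}. If both are counted, then each misses at most one vertex outside $S\cup S'$, and neither misses a vertex of $W$. This has probability at most
\[
(1+o(1))\big[(1+\alpha\Lambda_S)(1+\alpha\Lambda_{S'})+\Lambda_{S\cup S'}\big]e^{-\Lambda_S-\Lambda_{S'}}\sim\alpha^2\lambda^2e^{-\Lambda_S-\Lambda_{S'}} .
\]
So disjoint pairs contribute at most $(1+o(1))(\E Y)^2$ to $\E Y^2$. By Lemma~\ref{lem:overlap}, all other pairs contribute $\E Y+o(1)$. Chebyshev's inequality completes the proof.
\end{proof}

\subsection{The size of the search space}

\begin{proof}[Proof of (c)]
Let $s=\sqrt{1-\kappa}$. By \eqref{eq:rate}, $rh=(s+o(\kappa))\sqrt{2rL}$. The mean degrees for the three values of $\vartheta$ differ by $o(1)$, so we now write $r=M\theta$. By \eqref{eq:regular} and \eqref{eq:nested}, each vertex of a candidate that is regular in $B^-$ has degree at least
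\[
D_0=r+(s-\varepsilon_0\kappa)\sqrt{2rL}
\]
in $H$.

If $s<\varepsilon_0\kappa$, then $(1+3\varepsilon_0)\kappa>1$ and $V_\varepsilon=V$. Otherwise, Bernstein's inequality bounds the expected number of vertices of degree at least $D_0$ in $B^+$ by
\[
n\exp\big(-(s-\varepsilon_0\kappa)^2L+O(1+L^{3/2}r^{-1/2})\big)\le n^{(1+2\varepsilon_0)\kappa}e^{O(1+\beta)}.
\]
By \eqref{eq:scales} and Markov's inequality, with high probability there are at most $n^{(1+3\varepsilon_0)\kappa}$ such vertices. Therefore, with high probability,
\begin{equation}\label{eq:top}
\text{every candidate that is regular in $B^-$ lies in $V_\varepsilon$.}
\end{equation}
Now (c) follows from \eqref{eq:same}.
\end{proof}

For the lower bound we resample rows in pairs while preserving all degrees and hyperedge sizes. This move is used to sample binary matrices with given margins \cite{Verhelst}.

\begin{proof}[Proof of (d)]
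We may assume $\varepsilon<1$. The law of $H$ is that of $B$ conditioned on the event $\mathcal C$ that every hyperedge has size $d$. Since $d$ is a mode of $\mathrm{Bin}(n,\theta)$, we have $\Pr(\mathcal C)\ge(n+1)^{-M}$.

Fix a candidate $S$ and divide the other vertices into pairs, leaving at most one unpaired. Let $\mathcal F_S$ record all degrees, the rows of $S$ and of the unpaired vertex, and the number of vertices of each pair in each hyperedge. Given $\mathcal F_S$, the pairs are independent. Within a pair, the hyperedges containing exactly one of the two vertices are divided between them uniformly, subject to their degrees. Since $\mathcal C$ is $\mathcal F_S$-measurable, this description holds in both $B$ and $H$. Let $g_{vv'}$ be the conditional probability that $S$ misses a vertex of the pair $\{v,v'\}$, and put $\Gamma_S=\sum g_{vv'}$. Then
\begin{equation}\label{eq:posterior}
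\Pr(S\text{ is a solution}\mid\mathcal F_S)\le e^{-\Gamma_S}.
\end{equation}

We estimate $\Gamma_S$ in $B$, given rows of $S$ with $|\Lambda_S/\lambda-1|\le\varepsilon/8$. Then $\theta t_S\sim L$, and the variables $g_{vv'}$ are independent and identically distributed. Conditional on $v$ being missed, the following hold with probability $1-o(1)$:
\begin{itemize}
\item both $v$ and $v'$ have degree $(1+o(1))r$, and they share $o(r)$ hyperedges;
\item $v'$ lies in at least $0.9L$ hyperedges meeting $S$.
\end{itemize}
In that case each of the two vertices receives a fraction $1/2+o(1)$ of the divided hyperedges. One of them is missed only if the other receives all those meeting $S$. Thus $g_{vv'}\le2(1/2+o(1))^{0.9L}\le n^{-1/2}$. The symmetric event, in which $v'$ is missed, is disjoint from this one. Consequently
\[
\E\big[g_{vv'}\mathbf 1_{\{g_{vv'}\le n^{-1/2}\}}\big]
=\Pr\big(v\text{ or }v'\text{ is missed},\ g_{vv'}\le n^{-1/2}\big)\ge(2-o(1))\frac{\Lambda_S}n .
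\]
The Chernoff bound for these truncated variables shows that $\Gamma_S<(1-\varepsilon/2)\lambda$ has probability at most $\exp(-\Omega(\lambda\sqrt n))$. This is still $o(1)$ after multiplication by $n^k(n+1)^M$. Moreover, by \eqref{eq:nested} and \eqref{eq:same}, with high probability every solution of $H$ has $\Lambda_S\sim\lambda$. Hence, with high probability, every solution of $H$ satisfies $\Gamma_S\ge(1-\varepsilon/2)\lambda$.

Now fix the random choices of a search making at most $Q=e^{(1-\varepsilon)\lambda}$ inspections. Let $\mathcal L$ list the candidates that it inspects or outputs when all answers are negative. This list depends only on the degrees, and the search succeeds only if $\mathcal L$ contains a solution. By \eqref{eq:posterior}, that has probability at most
\[
o(1)+\sum_S\Pr(S\in\mathcal L)\,e^{-(1-\varepsilon/2)\lambda}\le o(1)+(Q+1)e^{-(1-\varepsilon/2)\lambda}=o(1).\qedhere
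\]
\end{proof}

\subsection{Construction of self-referential instances}

We prove (e). By \eqref{eq:nested} and the Chernoff bound, with high probability every degree of $H$ is at least $2$, and
\begin{equation}\label{eq:triples}
|(e\cap e')\setminus(f\cup W)|\ge n^{3/4}\quad\text{for all distinct hyperedges }e,e',f.
\end{equation}
In particular, an exchange cannot create a repeated hyperedge.

\medskip
\noindent\textbf{Case 1: $H$ has a unique solution $S$.}

Let $f$ be the hyperedge with index $1$. A regular candidate meets a fraction $o(1)$ of the hyperedges. By symmetry, the expected number of regular solutions of $B^+$ meeting the first hyperedge is $o(1)$. So we may assume that $S$ avoids it in $B^+$.

In $B^+$, condition on such regular rows of a fixed candidate and on its being a solution. Each other vertex independently avoids the first hyperedge and lies in exactly one hyperedge meeting the candidate with probability at least
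\[
t_S\theta^+(1-\theta^+)^{t_S}\sim L\lambda/n .
\]
So the expected number of these solutions having fewer than $L\lambda/3$ such vertices outside $W$ is $o(1)$. By \eqref{eq:nested} and \eqref{eq:same}, we may assume that at least $L\lambda/3$ vertices outside $S\cup f\cup W$ lie in exactly one hyperedge of $H$ meeting $S$. Call these vertices \emph{fragile}.

We must also avoid creating a new solution. For a set $A$ of at most two hyperedges, specified by their indices, and for $j\le2$, let $\mathcal N_j(A)$ be the family of candidates that miss at most $j$ vertices outside $\bigcup A$. This family grows when incidences are added. In $B^+$, a candidate $S'$ belongs to it with conditional probability at most $(1+\Lambda_{S'})^je^{-(1-3\theta)\Lambda_{S'}}$, given its rows. Lemma~\ref{lem:regular} gives $\E|\mathcal N_j(A)|=O(\lambda^j)$. Thus, with high probability in $H$,
\begin{gather*}
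|\mathcal N_1(\varnothing)|\le\lambda\sqrt L,\qquad|\mathcal N_0(\{f\})|\le\sqrt L,\\
|\mathcal N_2(\varnothing)|+\sum_e|\mathcal N_0(\{e,f\})|\le n^{1/3}.
\end{gather*}

Choose a fragile vertex $v$ that is missed by no member of $\mathcal N_1(\varnothing)$ and belongs to no member of $\mathcal N_0(\{f\})$. This excludes only $o(L\lambda)$ vertices. Let $e$ be the unique hyperedge that contains $v$ and meets $S$. By \eqref{eq:triples}, we can choose $w\in f\setminus(e\cup W)$ that is missed by no member of $\mathcal N_2(\varnothing)$ and belongs to no member of $\mathcal N_0(\{e,f\})$. Exchange $v$ and $w$ to obtain $H'$. Then $S$ misses $v$ in $H'$.

Suppose that $S'$ is a solution of $H'$, and let $U$ be the set of vertices it misses in $H$. Both new hyperedges lie inside $e\cup f$, so $U\subseteq e\cup f$. Hence $w\notin S'$. If $v\in S'$, then $S'$ meets $e$, so $U\subseteq f$, contrary to the choice of $v$. Therefore $v,w\notin S'$, which implies $U\subseteq\{v,w\}$. The choice of $w$ gives $w\notin U$, and then the choice of $v$ gives $U=\varnothing$. Thus $S'=S$, a contradiction. So $H'$ has no solution.

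\medskip
\noindent\textbf{Case 2: $H$ has no solution.}

Take the regular candidate $S$ of Lemma~\ref{lem:quasi}, with missed vertex $v\notin W$. By \eqref{eq:nested}, it misses exactly $v$ in $H$, and by \eqref{eq:top} it lies in $V_\varepsilon$. Choose a hyperedge $f\ni v$, which necessarily avoids $S$, and two hyperedges $e,e'$ meeting $S$. By \eqref{eq:triples}, there is $w\in(e\cap e')\setminus(f\cup W\cup S)$. Exchange $v$ and $w$ between $f$ and $e$. Now $v$ is dominated through the modified $e$, and $w$ is still dominated through $e'$. No other vertex is affected, so $S$ becomes a solution.

\medskip
This proves (e). With the estimate of $R_1$ in the Appendix, Theorem~\ref{th:main} follows.

\subsection{Proof of Theorem~\ref{th:binomial} and Corollary~\ref{cor}}\label{sec:binomial}

\begin{proof}[Proof of Theorem~\ref{th:binomial}]
Take $\vartheta=\theta$. Conditioning on the last hyperedge gives
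\[
\frac{F(M+1)}{F(M)}=1+\omega_k\frac{\E[(e^{\theta\Lambda_S}-1)e^{-\Lambda_S}]}{F(M)} .
\]
The law of $t_S$ reweighted by $e^{-\Lambda_S}$ increases with $M$ in likelihood-ratio order, while $\Lambda$ is decreasing. So this ratio decreases with $M$. For critical $M$, Lemma~\ref{lem:regular} and the bounds $x\le e^x-1\le xe^x$ give
\begin{equation}\label{eq:slope}
\ln\frac{F(M+1)}{F(M)}\sim b:=k\theta^2\lambda,\qquad b^2M_0=\frac{k\beta^4\kappa^2}{4L}=\sigma^2 .
\end{equation}

Pass to a subsequence along which $\sigma$ converges. Let $M'$ be the number of hyperedges of $G_d(n,p)$, and put $m=\lfloor\E M'\rfloor$. Suppose first that $\binom nkF(m)\to\delta'\in(0,\infty)$. Then $\xi=(M'-m)/\sqrt m$ is asymptotically standard normal and has bounded exponential moments. By \eqref{eq:jensen} and \eqref{eq:slope},
\[
F(M')/F(m)=e^{\sigma\xi+o(1)}
\]
uniformly for bounded $\xi$. The decreasing ratios also give $F(M')/F(m)\le e^{2b\sqrt m|\xi|}$ for all $\xi$, which provides uniform integrability. The event $|M'/M_0-1|>1/50$ has negligible probability. Hence Lemma~\ref{lem:disjoint} shows that $\ell$ disjoint candidates are all solutions with probability
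\[
(1+o(1))F(m)^\ell e^{\ell^2\sigma^2/2}.
\]
In particular, $\E X=\delta'e^{\sigma^2/2}+o(1)$ and $\ln R_0=\sigma^2+o(1)$.

Every $\delta'>0$ is attainable and $\E X$ increases with $p$. So the hypothesis $\E X\to\delta$ forces the situation just considered, with $\delta'=\delta\lim e^{-\sigma^2/2}<1$.

Given $M'$, the hypergraph is $G_d(n,M')$. For bounded $\xi$, its expected number of solutions is bounded above and away from zero. Theorem~\ref{th:main}, applied along subsequences, now gives (c)--(e). Finally, the event $-1\le\xi\le0$ has probability bounded away from zero. On it, the conditional expectation of $X$ stays in a compact subset of $(0,1)$, so (b) bounds $\Pr(X=0)$ and $\Pr(X=1)$ from below.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Take $\delta=1/2$. In cases (i), (ii) and (iii), choose $d$ so that $\beta$ is asymptotic to $L^{1/3}$, $(L/k)^{1/3}$ and $\sqrt L/\ln L$, respectively. Then \eqref{eq:range} holds, and with high probability there are $L^{O(1)}$ hyperedges. In the first two cases, $\sigma^2\le k\beta^2/L\to0$. Sorting the degrees and testing one candidate each take time $n^{1+o(1)}$. With $\varepsilon=1$, the set $V_\varepsilon$ contains at most $n^{2\kappa k}\le n^{4k/\beta}$ candidates. The claims follow from Theorems~\ref{th:main} and~\ref{th:binomial}.
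\end{proof}

\section{Conclusions}

For dominating sets in random hypergraphs with large hyperedges, independence of random candidates, self-reference and irreducibility can all hold while the problem is solved with high probability in almost linear time. Irreducibility concerns how much of the input must be read, and our algorithm reads all of it. The number of candidates that must be tested is a different quantity. In the range \eqref{eq:range}, with a fixed number of hyperedges and $k\to\infty$, that number is governed for degree-guided searches by $R_1$, while $R_0$ tends to $1$ throughout. A criterion for exhaustive search must therefore take overlapping candidates into account. It remains open whether general algorithms can improve on the exponent $\kappa$, and whether a constant fraction of the exponent can be saved when $d$ is fixed.

\appendix
\section{Overlapping candidates}

Work in $B(\vartheta)$ with $\binom nkF\to\delta$. Let $I\subset S$ have size $i$, where $1\le i<k$. Given the rows of $I$, the variable $t_S-t_I$ is $\mathrm{Bin}(M-t_I,\omega_{k-i})$. So the density of these rows under $\Pr_h$ is
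\[
\rho_I=\frac{e^{h_it_I}}{\E e^{h_it_I}},\qquad h_i=h-\ln\big(1+\omega_{k-i}(e^h-1)\big)=h(1-O(k\theta)),
\]
where $0\le h_i\le h$. By \eqref{eq:tilt},
\begin{equation}\label{eq:conditional}
\varphi_I:=\E[e^{-\Lambda_S}\mid\text{rows of }I]=\frac FZ\,\rho_I\,\E_h[\Psi\mid\text{rows of }I]\le\frac FZ\,\rho_I .
\end{equation}
For $0\le u\le2h$, the second derivative of $\ln\E e^{ut_I}$ is $ir(1+O(h+k\theta))$. Hence
\begin{equation}\label{eq:mgf}
\ln\E e^{ut_I}=uM\omega_i+(1+o(\kappa))\,iru^2/2 .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:overlap}]
Let $I=S\cap S'$ have size $i$. The number of hyperedges that meet $S'\setminus S$ and avoid $S$ is binomial with mean $(1+o(1))(k-i)r$. It is at least $0.9(k-i)r$ except with negligible probability. Note that $r\vartheta\sim L/k\ge1$ and $k/i\le2^{k-i}$. Outside the exceptional event, regularity of $S$ therefore gives
\[
\Lambda_{S\cup S'}\le(1+o(1))\kappa kL\,e^{-0.8(k-i)}\le(1+o(1))\,i\kappa L\,(2e^{-0.8})^{k-i}\le0.91\,i\kappa L .
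\]

Condition on the rows of $S\cup S'$, with both candidates regular. Each other vertex is missed by at least one of them with probability $(\Lambda_S+\Lambda_{S'}-\Lambda_{S\cup S'})/n$. So the probability that at most two of these vertices are missed is at most
\[
O(\lambda^2)\,n^{0.91i\kappa}\,e^{-\Lambda_S-\Lambda_{S'}} .
\]
When $t_I$ satisfies \eqref{eq:regular}, equations \eqref{eq:mgf} and \eqref{eq:rate} give
\[
\ln\rho_I\le i\big(rh^2/2+h\Delta+o(\kappa L)\big)\le iL(1-\kappa+2\varepsilon_0\kappa).
\]
Integrate first over the rows of $S'\setminus I$, using \eqref{eq:conditional}, and then over those of $S$. Up to a negligible error, the pair is counted with probability at most $L^{O(1)}F^2n^{i(1-0.07\kappa)}$.

There are at most $\binom nk^2(k^2/n)^i$ ordered pairs with overlap $i$. The expected number of counted pairs is thus at most
\[
o(1)+L^{O(1)}\sum_{i\ge1}\big(k^2n^{-0.07\kappa}\big)^i=o(1),
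\]
since $\kappa L/\ln L\to\infty$.
\end{proof}

\begin{proof}[Proof of the estimate for $R_1$]
Let $k\to\infty$ and $I=S\cap S'=\{v\}$, so that $t_I$ is the degree of $v$. Given the row of $v$, the variables $\Lambda_S$ and $\Lambda_{S'}$ are independent. Argue as in Lemma~\ref{lem:disjoint}, using \eqref{eq:union} for the upper bound and Harris' inequality given the row of $v$ for the lower bound. Up to a negligible error, both candidates are solutions with probability $(1+o(1))\E\varphi_I^2$. By \eqref{eq:mgf} and \eqref{eq:rate},
\[
\E\rho_I^2=e^{(1+o(1))rh^2}=n^{2(1-\kappa)+o(1)} .
\]
With \eqref{eq:conditional}, this gives $\E\varphi_I^2\le F^2n^{2(1-\kappa)+o(1)}$.

For the reverse inequality, consider the event $\mathcal D=\{|t_I-r|\le4\sqrt{rL}\}$. Under the law reweighted by $\rho_I^2$, the variable $t_I$ has mean $r+(2+o(1))rh\le r+3\sqrt{rL}$ and variance $(1+o(1))r$. So $\mathcal D$ contributes a fraction $1-o(1)$ of $\E\rho_I^2$.

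Under $\Pr_h$, given a row in $\mathcal D$, the variable $t_S-t_I$ is binomial with mean and variance $(1+o(1))kr$. The conditional mean of $t_S$ is an affine function of $t_I$ with slope in $[0,1]$, and it equals $t_*$ at $t_I=\E_ht_I$. It therefore lies within $O(\sqrt{rL})$ of $t_*$. Stirling's formula gives
\[
\Pr\nolimits_h\big(|t_S-t_*|\le\tau\mid\text{row of }v\big)\ge\frac{e^{-O(L/k)}}{O(1+\beta)}=n^{-o(1)},
\]
with $\tau$ as in Lemma~\ref{lem:saddle}. On this event $\Psi\ge e^{-1}$. Hence \eqref{eq:conditional} yields $\varphi_I\ge F\rho_In^{-o(1)}$ on $\mathcal D$, and so $\E\varphi_I^2=F^2n^{2(1-\kappa)+o(1)}$. This holds in both $B^-$ and $B^+$, and the estimate for $H$ follows from \eqref{eq:nested}.
\end{proof}

\begin{thebibliography}{99}
\bibitem{AAZ} J. Alman, A. Andoni and H. Zhang. Faster algorithms for average-case orthogonal vectors and closest pair problems. arXiv:2410.22477 (2024).
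\bibitem{Chukhin} N. Chukhin. Exhaustive search is hard to beat in constant depth for hyperclique and orthogonal vectors. arXiv:2611.06231 (2026).
\bibitem{DF} R. G. Downey and M. R. Fellows. \emph{Parameterized Complexity}. Springer (1999).
\bibitem{Fang} W. Fang, X. Li, J. Liu, J. Luo, Y. Tong and K. Xu. Self-referential $K$-SAT and the finite analogue of G\"odel's incompleteness theorem. arXiv:2607.01671 (2026).
\bibitem{GLS} R. Glebov, A. Liebenau and T. Szab\'o. On the concentration of the domination number of the random graph. \emph{SIAM J. Discrete Math.} 29, 1186--1206 (2015).
\bibitem{HS} E. Horowitz and S. Sahni. Computing partitions with applications to the knapsack problem. \emph{J. ACM} 21, 277--292 (1974).
\bibitem{KSS} M. Karo\'nski, E. R. Scheinerman and K. B. Singer-Cohen. On random intersection graphs: the subgraph problem. \emph{Combin. Probab. Comput.} 8, 131--159 (1999).
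\bibitem{Kucera} L. Ku\v{c}era. Expected complexity of graph partitioning problems. \emph{Discrete Appl. Math.} 57, 193--212 (1995).
\bibitem{Li} J. Li, S. Hu, X. Li and M. Yin. Constructing self-referential instances for the clique problem. arXiv:2601.19393 (2026).
\bibitem{LY} A. Lincoln and A. Yedidia. Faster random $k$-CNF satisfiability. \emph{Proc. ICALP} (2020).
\bibitem{PW} M. P\u{a}tra\c{s}cu and R. Williams. On the possibility of faster SAT algorithms. \emph{Proc. SODA} (2010).
\bibitem{Verhelst} N. D. Verhelst. An efficient MCMC algorithm to sample binary matrices with fixed marginals. \emph{Psychometrika} 73, 705--728 (2008).
\bibitem{Vyas} N. Vyas. Super Strong ETH is false for random $k$-SAT. arXiv:1810.06081 (2018).
\bibitem{XZ} K. Xu and G. Zhou. SAT requires exhaustive search. \emph{Front. Comput. Sci.} 19, 1912405 (2025).
\bibitem{Zhou} G. Zhou. Self-referential instances of the dominating set problem are irreducible. arXiv:2602.10559 (2026).
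\bibitem{ZWWX} G. Zhou, B. Wang, J. Wang and K. Xu. Solution independence and self-referential instances. arXiv:2605.02174 (2026).
\end{thebibliography}

\end{document}
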